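# A short proof that the Critical Multiplier Algorithm solves the single-resource open-pit LP relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Open-pit production scheduling asks when to extract each block of a deposit, subject to precedence and capacity constraints. Chicoisne, Espinoza, Goycoolea, Moreno and Rubio showed that, with one capacity constraint per period, the LP relaxation is solved by interpolating between nested pits. We give a short, self-contained proof of their theorem. It holds for arbitrary profits, nonnegative weights and capacities, and nonnegative, nonincreasing discount factors. One truncation argument shows that every penalized pit problem has a greatest optimal solution, and that this solution is integral. It follows that the curve of best profit against weight is traced by an increasing path of fractional pits. An optimal schedule moves along this path as fast as capacity allows and stops at the top. The proof uses no total unimodularity, nested-pit theorem, dual linear program or perturbation argument.

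**Keywords:** open pit mining, linear programming, maximum closure, nested pits.

## 1 Introduction

An open-pit mine is planned on a finite set $\mathcal B$ of blocks. Slope requirements are recorded in a set $\mathcal A$ of arcs, where $(a,b)\in\mathcal A$ says that $b$ cannot be removed before $a$. The *fractional pits* are the points of the polytope

$$P=\{x\in[0,1]^{\mathcal B}:\ x_b\le x_a\ \text{ for all }(a,b)\in\mathcal A\},$$

and the *pits* are its 0–1 points. The remaining data, and our only assumptions on them, are as follows.

1. *Profits.* Block $b$ has a profit $p_b\in\mathbb R$.
2. *Weights.* Block $b$ consumes an amount $q_b\ge0$ of a single resource. Zero weights are allowed, since waste uses no processing capacity.
3. *Capacities.* An amount $c_t\ge0$ is available in period $t=1,\dots,T$. We put $U_t=c_1+\dots+c_t$ and $U_0=0$.
4. *Discount factors.* Profit earned in period $t$ is multiplied by $d_t$, where $d_1\ge\dots\ge d_T\ge d_{T+1}:=0$. The usual choice is $d_t=(1+r)^{-t}$ for $t\le T$, with $r\ge0$.

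Let $x^t_b$ be the fraction of block $b$ removed by the end of period $t$. Writing $px$ and $qx$ for inner products, the relaxed scheduling problem is

$$
\begin{aligned}
\text{(R-PIT-1)}\qquad\max\quad&\sum_{t=1}^T d_t\,p(x^t-x^{t-1})\\
\text{s.t.}\quad&q(x^t-x^{t-1})\le c_t,\quad x^t\in P\qquad(t=1,\dots,T),\\
&0=x^0\le x^1\le\dots\le x^T.
\end{aligned}
$$

Models of this kind go back to Johnson [9]. Chicoisne et al. [3, 4] proved that, with the usual discount factors, R-PIT-1 is solved by their Critical Multiplier Algorithm. The algorithm computes the pits that maximize $(p-\lambda q)x$ as $\lambda\ge0$ varies. For each $t$, it then takes the convex combination of two consecutive pits that has weight $U_t$.

The proof in [3] starts from total unimodularity and the nested-pit theorem of Lerchs and Grossmann [10] and Matheron [12]. It solves the single-period problem by a continuity argument, Everett's theorem [6] and two dual linear programs. Summation by parts then solves an auxiliary multi-period problem, and a perturbation argument leads back to R-PIT-1. Our comparisons and numbered citations refer to this version.

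Several other lines of work are close to ours. Byun and Dimitrakopoulos [2] solve the single-period relaxation by parametric flows. The same chain of closed sets appears in machine scheduling as Sidney's decomposition [15]; see Margot et al. [11]. The concave curve of profit against tonnage is classical in pit parametrization [10, 12], and Eppstein [5] explains how parametric closure amounts to a convex hull problem in the plane. The polytope $P$ is an order polytope. Its vertices are known to be pits (Stanley [16]), and its edges join nested pits (see Hibi et al. [8]). For several resources there is the iterative method of Bienstock and Zuckerberg [1], whose correctness was reproved by Muñoz et al. [13].

In this paper we give a simpler proof that the Critical Multiplier Algorithm solves R-PIT-1, under assumptions 1–4. The algorithm, the theorem and the summation by parts are due to Chicoisne et al., and the planar picture comes from the work just cited. Our contribution is the argument that joins them. Its main point is that two consecutive pits solve the *same* penalized problem, of which the heavier is the greatest solution. No theorem comparing different penalties is therefore needed.

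Section 2 contains the whole proof. Its only background is that a linear image of a polytope in the plane is a convex polygon, possibly a segment or a point. Section 3 derives the running time and compares the two proofs.

## 2 Methodology

We first build an increasing path in $P$, each point of which is as profitable as its weight permits. We then read the schedule off this path. Inequalities, maxima and minima of vectors are taken coordinatewise.

### 2.1 The single-period case

For $\lambda\ge0$, consider the penalized pit problem

$$UP(\lambda):\qquad\max\{(p-\lambda q)x:\ x\in P\}.$$

The following fact is known. We obtain both of its parts at once from a fractional form of the usual union-and-intersection argument.

**Proposition 2.1.** *Problem $UP(\lambda)$ has an optimal solution $x(\lambda)$ such that $x\le x(\lambda)$ for every optimal solution $x$. Moreover, $x(\lambda)$ is a pit.*

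*Proof.* Among the optimal solutions choose $z$ with the largest coordinate sum, and let $x$ be any optimal solution. Put

$$g=\min\{z+x,\ \mathbf 1\},\qquad h=\max\{z+x-\mathbf 1,\ 0\}.$$

Each vector arises by applying a nondecreasing map $[0,2]\to[0,1]$ to the coordinates of $z+x$, so both lie in $P$. Since $g+h=z+x$, both are optimal. Since $g\ge z$, the choice of $z$ forces $g=z$. This says that

$$x_b>0\ \Longrightarrow\ z_b=1 .$$

Hence $x\le z$, and taking $x=z$ shows that $z$ is a 0–1 vector. $\square$

As in [3], call $\lambda\ge0$ a *critical multiplier* if, for every $\varepsilon>0$, we have $x(\lambda+\varepsilon)\le x(\lambda)$ and $x(\lambda+\varepsilon)\ne x(\lambda)$.

Define the *profit curve*

$$f(u)=\max\{px:\ x\in P,\ qx=u\},\qquad0\le u\le q\mathbf 1 .$$

Its graph is the upper boundary of the polygon $\{(qx,px):x\in P\}$, so $f$ is concave and piecewise linear. List its breakpoints from the left, counting the ends of the domain, and stop at the largest maximizer of $f$. Call them $0=u_0<\dots<u_k$, where $k=0$ is possible. Let $\lambda^i$ be the slope of $f$ on $[u_{i-1},u_i]$. Then $\lambda^1>\dots>\lambda^k\ge0$, and all slopes to the right of $u_k$ are negative.

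**Proposition 2.2.** *There are pits $z^0\le z^1\le\dots\le z^k$, with $qz^i=u_i$ and $pz^i=f(u_i)$, such that for every $\lambda\ge0$,*

$$x(\lambda)=z^i,\qquad\text{where } i=|\{j:\lambda^j\ge\lambda\}|.\tag{1}$$

*In particular, the critical multipliers are exactly $\lambda^1,\dots,\lambda^k$.*

*Proof.* Fix $\lambda\ge0$ and let $i$ be as in (1). By the definition of $f$, a point $x\in P$ solves $UP(\lambda)$ if and only if $px=f(qx)$ and $qx$ maximizes $f(u)-\lambda u$. This function is nondecreasing up to $u_i$ and strictly decreasing afterwards, so its largest maximizer is $u_i$.

Thus all points of the nonempty set

$$F_i=\{x\in P:\ qx=u_i,\ px=f(u_i)\}$$

are optimal, and so are at most $x(\lambda)$. Since $q\ge0$, this gives $qx(\lambda)\ge u_i$, and therefore $x(\lambda)\in F_i$. So $x(\lambda)$ is the greatest point of $F_i$. It depends only on $i$, and we call it $z^i$. Every index occurs: take $\lambda=\lambda^i$ for $i\ge1$, and $\lambda$ large for $i=0$.

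For $i\ge1$, the function $f(u)-\lambda^iu$ is constant on $[u_{i-1},u_i]$. Hence $z^{i-1}$ also solves $UP(\lambda^i)$, and $z^{i-1}\le x(\lambda^i)=z^i$. The last assertion follows from (1), because the $z^i$ are distinct. $\square$

Now join consecutive pits by segments. That is, let $z:[0,u_k]\to P$ satisfy $z(u_i)=z^i$ and be affine on each interval $[u_{i-1},u_i]$. Since $f$ is affine on the same intervals, Proposition 2.2 gives

$$z(u)\text{ is nondecreasing in }u,\qquad qz(u)=u,\qquad pz(u)=f(u).\tag{2}$$

### 2.2 Extension to several periods

**Theorem 2.3.** *Suppose that $q\ge0$, $c_1,\dots,c_T\ge0$ and $d_1\ge\dots\ge d_T\ge0$. Put $v_t=\min\{U_t,u_k\}$. Then*

$$\bar x^0=0,\qquad\bar x^t=z(v_t)\quad(t=1,\dots,T)$$

*is an optimal solution of R-PIT-1, with value $\sum_{t=1}^T(d_t-d_{t+1})f(v_t)$.*

*Proof.* By (2), the points $\bar x^t\in P$ are nondecreasing in $t$ and satisfy $q\bar x^t=v_t$. This equation also holds for $t=0$. Therefore

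$$q(\bar x^t-\bar x^{t-1})=v_t-v_{t-1}\le U_t-U_{t-1}=c_t,$$

and $\bar x$ is feasible.

Let $y$ be any feasible solution, and let $1\le t\le T$. Adding the first $t$ capacity constraints gives $qy^t\le U_t$. The function $f$ is nondecreasing on $[0,u_k]$ and is largest at $u_k$, so its maximum over $u\le U_t$ is attained at $v_t$. Hence

$$py^t\le f(qy^t)\le f(v_t)=p\bar x^t.\tag{3}$$

Summing by parts, the objective value of $y$ is

$$\sum_{t=1}^Td_t\,p(y^t-y^{t-1})=\sum_{t=1}^T(d_t-d_{t+1})\,py^t.\tag{4}$$

The coefficients $d_t-d_{t+1}$ are nonnegative, so by (3) every term on the right is largest at $y=\bar x$. $\square$

### 2.3 Putting the algorithm together

The Critical Multiplier Algorithm has two steps.

1. Find the critical multipliers $\lambda^1>\dots>\lambda^k$ and their pits $z^i=x(\lambda^i)$. Find also $z^0$, the value of $x(\lambda)$ for all large $\lambda$.
2. For each $t$, if $U_t\ge qz^k$, output $z^k$. Otherwise choose $i$ with $qz^{i-1}\le U_t<qz^i$, and output
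$$\alpha z^{i-1}+(1-\alpha)z^i,\qquad\alpha=\frac{qz^i-U_t}{qz^i-qz^{i-1}}.$$

By Proposition 2.2, the output for period $t$ is $z(v_t)$. By Theorem 2.3, **the algorithm returns an optimal solution of R-PIT-1.**

Step 2 agrees with the rule of [3] whenever $U_t$ lies between the weights of two critical pits. We have also spelled out the two end cases. A small capacity uses the pit $z^0$, which has weight zero but need not be empty. A large capacity uses the ultimate pit $z^k=x(0)$.

## 3 Implementation and Comparison

### 3.1 Running time

The journal version [4] also gives an $O(mn\log n)$ running time. For completeness we derive this bound, using Picard's reduction [14] and the following result of Gallo, Grigoriadis and Tarjan [7]. Neither is used in Section 2.

> Consider a network with $N$ nodes and $M$ arcs whose capacities are nonnegative on a given parameter interval. Suppose that they are affine and nondecreasing on arcs out of the source, affine and nonincreasing on arcs into the sink, and constant elsewhere. Then all breakpoints of the minimum cut capacity in the interval can be found in $O(NM\log N)$ operations. Within the same bound one can find, for $O(N)$ sorted parameter values, the minimum cuts with largest source side.

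**Proposition 3.1.** *Under the assumptions of Theorem 2.3, let $n=|\mathcal B|\ge2$ and $m=n+|\mathcal A|$. Step 1 can be done in $O(mn\log n)$ operations. Step 2 takes $O(nT)$ operations, which is the size of its output.*

*Proof.* Let $p_b^\pm=\max\{\pm p_b,0\}$. Join the source to each block $b$ with capacity $p_b^+$, and join $b$ to the sink with capacity $p_b^-+\lambda q_b$. For $(a,b)\in\mathcal A$, join $b$ to $a$ with infinite capacity. A cut is finite exactly when the blocks on its source side form a pit $x$, and its capacity is then $\sum_bp_b^+-(p-\lambda q)x$. So the minimum cut with largest source side is $x(\lambda)$. By (1), the positive breakpoints of the minimum cut capacity are the positive $\lambda^i$.

The pits $z^i$ increase strictly, so $k\le n$. Each slope $\lambda^i=p(z^i-z^{i-1})/q(z^i-z^{i-1})$ is less than

$$L=1+\frac{\sum_b|p_b|}{\min\{q_b:q_b>0\}},$$

where we take $L=1$ if $q=0$. Apply the quoted result with parameter $-\lambda\in[-L,0]$, and compute the cuts at the breakpoints and at both ends. This yields all the $z^i$. In Step 2, each period needs $O(n)$ operations to locate $i$ and write the vector. $\square$

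### 3.2 Comparison with the earlier proof

Table 1 records what becomes of each ingredient of [3].

| Ingredient of [3] | In this paper |
|---|---|
| Integrality by total unimodularity; existence of $x(\lambda)$, stated without proof | Both proved by one truncation (Proposition 2.1) |
| Nested-pit theorem, cited | Follows because $z^{i-1}$ solves $UP(\lambda^i)$ |
| Continuity in $\lambda$ (Proposition 2.1) | The two ends of a segment of slope $\lambda^i$ have equal penalized profit |
| Everett's theorem and dual certificates (Propositions 2.2 and 2.3) | Not needed: $px\le f(qx)$ by definition |
| Case analysis for monotonicity (Proposition 2.4) | Not needed: all solutions lie on one increasing path |
| Summation by parts (Theorem 2.5) | Kept, as (4) |
| Perturbation of an optimum of the auxiliary problem (Proposition 2.6) | Not needed: $v_t-v_{t-1}\le c_t$ |

*Table 1: The two proofs. Numbers in the left column refer to [3].*

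### 3.3 Additional observations

- The single-period result of [3] is contained in (3). For any $\kappa\ge0$, the same inequalities show that $z(\min\{\kappa,u_k\})$ maximizes $px$ over $\{x\in P:qx\le\kappa\}$.

- The auxiliary problem MP of [3] replaces the capacity constraints by $qx^t\le U_t$. By (4), any nested sequence of optimal solutions of the single-period problems with capacities $U_t$ is optimal for MP. This is Theorem 2.5 of [3], and it applies to $\bar x$.

- When there are ties, an optimal solution of MP need not be feasible for R-PIT-1. Take one block with $p=0$ and $q=2$, and let $c_1=c_2=1$. The schedule $x^1=0$, $x^2=1$ is optimal for MP but exceeds the second capacity. Thus Proposition 2.6 of [3] does not hold for every optimum of MP. Our proof checks the feasibility of $\bar x$ directly, so ties need no separate treatment.

## 4 Final Remarks

The schedule $\bar x$ does not depend on the discount factors. By (3), it maximizes the cumulative profit at the end of every period simultaneously, which is why it is optimal for all nonnegative, nonincreasing factors.

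This property can fail with two resources. Take two blocks with profits $(2,1)$ and no arcs. Let the first resource have weights $(1,1)$ and period capacities $1,0$. Let the second have weights $(1,0)$ and period capacities $0,1$. The only best cumulative extraction is $(0,1)$ after one period and $(1,0)$ after two, and these are not nested. With several resources, profit in one period may therefore have to be traded against profit in another, and a more general method such as that of [1] is needed.

## References

[1] D. Bienstock and M. Zuckerberg. Solving LP relaxations of large-scale precedence constrained problems. In *IPCO 2010*, Lecture Notes in Computer Science 6080, pages 1–14. Springer, 2010.

[2] J. Byun and R. Dimitrakopoulos. An efficient algorithm for the LP relaxation of the maximal closure problem with a capacity constraint. *Les Cahiers du GERAD*, G-2013-60, 2013.

[3] R. Chicoisne, D. Espinoza, M. Goycoolea, E. Moreno, and E. Rubio. A new algorithm for the open-pit mine scheduling problem. Preprint, November 16, 2009.

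[4] R. Chicoisne, D. Espinoza, M. Goycoolea, E. Moreno, and E. Rubio. A new algorithm for the open-pit mine production scheduling problem. *Operations Research*, 60:517–528, 2012.

[5] D. Eppstein. The parametric closure problem. arXiv:1504.04073, 2015.

[6] H. Everett. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11:399–417, 1963.

[7] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18:30–55, 1989.

[8] T. Hibi, N. Li, Y. Sahara, and A. Shikama. The numbers of edges of the order polytope and the chain polytope of a finite partially ordered set. arXiv:1508.00187, 2015.

[9] T. B. Johnson. *Optimum open pit mine production scheduling.* PhD thesis, University of California, Berkeley, 1968.

[10] H. Lerchs and I. F. Grossmann. Optimum design of open-pit mines. *Transactions CIM*, 68:17–24, 1965.

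[11] F. Margot, M. Queyranne, and Y. Wang. Decompositions, network flows, and a precedence constrained single-machine scheduling problem. *Operations Research*, 51:981–992, 2003.

[12] G. Matheron. Le paramétrage des contours optimaux. Technical Report 403, Centre de Géostatistique, Fontainebleau, 1975.

[13] G. Muñoz, D. Espinoza, M. Goycoolea, E. Moreno, M. Queyranne, and O. Rivera. A study of the Bienstock-Zuckerberg algorithm: applications in mining and resource constrained project scheduling. arXiv:1607.01104, 2016.

[14] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22:1268–1272, 1976.

[15] J. B. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research*, 23:283–298, 1975.

[16] R. P. Stanley. Two poset polytopes. *Discrete & Computational Geometry*, 1:9–23, 1986.
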